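# The Size of Chased Tables with Nulls and Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semantics of Laurent and Spyratos, a table that violates its functional dependencies is not rejected but chased, and the chase makes it grow. They bound the result by $O(n\,\delta^{|\mathcal F|})$ tuples, where $n$ is the size of the table, $\mathcal F$ is the set of dependencies, and $\delta$ is the largest number of values in a conflict. We ask how large the result can really be.

Our contributions are the following. (a) We characterize the sets $\mathcal F$ for which their chase finds all tuples required by their semantics, and we show that one more rule makes it complete for every $\mathcal F$. (b) For every fixed $\mathcal F$ and all $\delta\le n$, we determine the worst-case size of the fully chased table up to a constant factor. The answer depends on the largest *consistent* relation for $\mathcal F$ and for certain hidden dependencies, which $\mathcal F$ need not imply. (c) Using a theorem of Yashfe on entropy functions, we show that it is undecidable, given $\mathcal F$, whether the bound of Laurent and Spyratos has the right exponent at $\delta=\sqrt n$. This holds even for sets $\mathcal F$ on which their chase is complete.

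**Keywords:** Inconsistent database · Functional dependency · Null value · Chase · Size bound · Entropy

## 1 Introduction

Suppose that several sources report on shops and the items they sell, and that their reports are merged into the table below, with dependencies $Shop\to Town$ and $Item\to Price$.

| *Shop* | *Town* | *Item* | *Price* |
|---|---|---|---|
| $s$ | $t$ | | |
| $s$ | $t'$ | | |
| | | $i$ | $p$ |
| | | $i$ | $p'$ |
| $s$ | | $i$ | |

Both dependencies are violated. The approach of Laurent and Spyratos [9] keeps all conflicting values, so the last row expands into four tuples, one for each choice of a town and a price. Truth values and query answers are then read from the expanded, or *chased*, table. Its size therefore governs the cost of the approach.

With $n$ rows and at most $\delta$ values per conflict, the bound of [9] for this example is $O(n\delta^2)$. However, a conflict among $\delta$ towns uses up $\delta$ rows. So only $n/\delta$ shops and $n/\delta$ items can be involved in conflicts of that size, and they form at most $(n/\delta)^2$ pairs. The worst case turns out to be $\Theta(\min\{n\delta^2,n^2\})$, and the bound of [9] is tight only up to $\delta\approx\sqrt n$.

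Other dependencies give other breaking points, such as $n^{1/3}$ or $n^{3/5}$. So the general question is: *given the dependencies, how many tuples can $n$ rows with conflicts of size $\delta$ generate?*

A preliminary issue has to be settled first. The chased table is described in [9] both semantically and by an algorithm, and Lemma 3 of that paper states that the two descriptions agree. This is true for some sets of dependencies only. We call the semantic object the *fully chased table*.

The main contributions of this paper are as follows.

1. The algorithm of [9] computes the fully chased table on all inputs if and only if no two dependencies form a *lock*, a condition testable in polynomial time. One additional rule makes the algorithm complete in all cases (Theorem 1).
2. For every fixed set of dependencies, the worst-case size of the fully chased table is
$$\Theta\big(\delta^k\cdot\min\{n,\ g(\lceil n/\delta\rceil)\}\big).$$
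Here $k$ is the number of attributes that occur as right-hand sides. The number $g(m)$ is the largest size of a relation that has at most $m$ values in each of these attributes and satisfies an explicit enlargement of the dependencies (Theorem 2).
3. No algorithm decides from the dependencies whether the bound of [9] is attained at $\delta=\sqrt n$ up to a factor $n^{o(1)}$, even in the absence of locks (Theorem 3). The proof is a reduction from a problem shown undecidable by Yashfe [14].

The paper is organized as follows. Section 2 recalls the model. Section 3 deals with the completeness of the chase. Section 4 reviews earlier size bounds and establishes ours. Section 5 proves undecidability, and Section 6 contains concluding remarks. The longer proofs are in the appendices.

## 2 The Model

### 2.1 Tables and Potentially True Tuples

We fix a finite universe $U$ of attributes with infinite, pairwise disjoint domains. A *tuple* $t$ assigns a value $t.A$ to each attribute $A$ of its *schema* $sch(t)\subseteq U$. It is *total* if $sch(t)=U$. We write $t[A:=a]$ for the tuple obtained by setting or overwriting the $A$-value of $t$. A *table* is a finite set of tuples, and a *relation* is a table of total tuples.

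We also fix a nonempty set $\mathcal F$ of dependencies $X\to A$, with $X\neq\emptyset$ and $A\notin X$. We then call $X$ a *left side of* $A$. An attribute is *derived* if it has a left side, and *plain* otherwise. The number of derived attributes is denoted by $k$, so that $1\le k\le|\mathcal F|$. Constants in asymptotic notation depend only on $U$ and $\mathcal F$.

Following [9], consider mappings $\mu$ from values to sets of integers, extended to tuples by intersection. Such a mapping is a *model* of a table $D$ if:

- $\mu(t)\ne\emptyset$ for every $t\in D$;
- for every $X\to A$ in $\mathcal F$, every tuple $x$ over $X$ and every $A$-value $a$, $\mu(x)\cap\mu(a)\neq\emptyset$ implies $\mu(x)\subseteq\mu(a)$.

A tuple $t$ is *potentially true*, written $D\vdash t$, if $\mu(t)\ne\emptyset$ in every model. A potentially true tuple is *inconsistent* if there are distinct values $a,a'$ of one attribute such that $\mu(t)\subseteq\mu(a)\cap\mu(a')$ in every model. Otherwise it is *true*.

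**Definition 1.** The *fully chased table* $D^{\vdash}$ is the set of potentially true tuples that are maximal in the sub-tuple order. The *conflict size* $\delta(D)$ is the least integer $\delta\ge1$ such that, for every $X\to A$ in $\mathcal F$ and every $x$ over $X$, at most $\delta$ values $a$ of $A$ satisfy $D\vdash xa$. For integers $1\le\delta\le n$, let
$$\mathrm{size}(n,\delta)=\max\{\,|D^\vdash| \;:\; |D|\le n,\ \delta(D)\le\delta\,\}.$$

### 2.2 Boxes

We describe $D^\vdash$ by set-valued tuples, as is done in the m-Chase of [10].

**Definition 2.** A *box* $S$ assigns to each attribute $A$ a finite set $S(A)$ of $A$-values. Its schema is the set of attributes for which this set is nonempty. It *covers* a tuple $t$ if $t.A\in S(A)$ for all $A\in sch(t)$. Two boxes *meet on* $X$ if their $B$-sets intersect for every $B\in X$. A finite family of boxes is *closed* if, for every $X\to A$ in $\mathcal F$, any two members that meet on $X$ have the same $A$-set.

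Given $D$, start with one box $S_t$ for each $t\in D$, containing just the values of $t$. While two boxes meet on a left side of some $A$ and have different $A$-sets, replace both $A$-sets by their union. This process ends with a closed family, which we call the *boxes of* $D$.

**Lemma 1.**
1. *A closed family that covers every tuple of $D$ covers every potentially true tuple. If all its sets have at most $\delta$ elements, where $\delta\ge1$, then $\delta(D)\le\delta$.*
2. *$D\vdash u$ holds if and only if some box of $D$ covers $u$. All sets in the boxes of $D$ have at most $\delta(D)$ elements.*

*Proof.* See Appendix A. □

## 3 Completeness of the Chase

### 3.1 Locks

Algorithm 2 of [9] closes $D$ under the following rule and returns the set $D^*$ of maximal tuples.

> **Exchange rule.** If $X\to A\in\mathcal F$, the tuples $t_1,t_2$ are defined and equal on $X$, and $A\in sch(t_1)$, then add $t_2[A:=t_1.A]$.

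**Example 1.** Let $\mathcal F=\{LA\to B,\ LB\to A,\ AB\to C\}$ and $D=\{labc,\ lab',\ la'b,\ a'b'c'\}$. The exchange rule gives $D^*=\{labc,\ lab'c,\ la'bc,\ a'b'c'\}$. The last tuple takes part in no violation, so the algorithms of [9] report it as true.

However, the box of $labc$ contains both $a'$ and $b'$. Hence $D\vdash a'b'c$, and $AB\to C$ makes $a'b'c'$ inconsistent. □

The later m-Chase [10] works with set-valued tuples. Pairs of dependencies like the first two above are called cyclic in [11], which reports that they cause difficulties for query answering. What we add here is the exact condition under which the exchange rule is sufficient.

**Definition 3.** Dependencies $X\to A$ and $Y\to B$ of $\mathcal F$ form a *lock* if $B\in X$, $A\in Y$, and $(X\cup Y)\setminus\{A,B\}$ contains no left side of $A$ and no left side of $B$.

Call $A$ *movable in* $t$ if $sch(t)$ contains $A$ and a left side of $A$. The missing rule is the following.

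> **Square rule.** If $A\neq B$ are movable in $t$, and $t$, $t[A:=a]$ and $t[B:=b]$ are present, then add $t[A:=a][B:=b]$.

**Lemma 2.** *The maximal tuples of the closure of $D$ under the exchange and square rules are exactly the tuples of $D^\vdash$.*

*Proof.* See Appendix B. □

**Theorem 1.** *The equality $D^*=D^\vdash$ holds for every table $D$ if and only if $\mathcal F$ has no lock. When the square rule is added, the chase computes $D^\vdash$ for every $\mathcal F$.*

*Proof.* The second statement is Lemma 2.

Assume that there is no lock, and consider the premises of a square rule. Choose $X\to A$ and $Y\to B$ within $sch(t)$. As they do not form a lock, $sch(t)\setminus\{A,B\}$ contains a left side of $A$ or of $B$. The tuples $t[A:=a]$ and $t[B:=b]$ agree on this left side, so one exchange yields the conclusion of the square rule. By Lemma 2, $D^*=D^\vdash$.

Conversely, let $X\to A$ and $Y\to B$ form a lock. Take a tuple $t$ over $X\cup Y$, new values $a$ and $b$, and $D=\{t,\ t[A:=a],\ t[B:=b]\}$. Every left side of $A$ within $X\cup Y$ contains $B$. So the two premises of an exchange on $A$ agree outside $A$, and the exchange produces nothing new. The same holds for $B$, and every other attribute is constant or absent. Thus $D^*=D$, whereas $S_t$ covers $t[A:=a][B:=b]$. □

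For sets of dependencies that are closed under implication, the condition is a classical one. The attribute closure $Z\mapsto Z^+$ is a *convex geometry* [4] if there is no closed set $Z$ with distinct $A,B\notin Z$ such that $A\in(ZB)^+$ and $B\in(ZA)^+$.

**Corollary 1.** *Suppose that $\mathcal F$ contains every nontrivial dependency with minimal left side that it implies. Then $D^*=D^\vdash$ for all $D$ if and only if the attribute closure is a convex geometry.*

*Proof.* A lock gives a forbidden triple, with $Z=((X\cup Y)\setminus\{A,B\})^+$. Given a forbidden triple, minimal left sides $X\subseteq ZB$ of $A$ and $Y\subseteq ZA$ of $B$ form a lock. □

### 3.2 What the Exchange Rule Produces

Let $G$ be the graph on $U$ in which $A$ and $B$ are adjacent when every left side of $A$ contains $B$ and every left side of $B$ contains $A$. Let $\rho$ be its fractional clique cover number. By duality, $\rho$ is the maximum of $\sum_A x_A$ over weights $x_A\ge0$ whose sum on each clique is at most 1.

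**Proposition 1.** *The maximum of $|D^*|$ over tables with at most $n$ tuples is $\Theta(n^\rho)$.*

*Proof.* Treat the null as one more value, and let $K$ be a clique. The result of an exchange on $A$ agrees on $K$ with $t_1$ if $A\in K$, and with $t_2$ otherwise. So the projection on each clique never exceeds $n$ tuples. The fractional cover bound of Atserias, Grohe and Marx [1] then gives $|D^*|\le n^\rho$.

For the lower bound, take optimal weights and give $A$ the values $0,\dots,\lfloor N^{x_A}\rfloor$. Let $D$ consist of the total tuples whose set of nonzero attributes is a clique or is empty. Then $|D|\le2^{|U|}N$.

Every other total tuple $t$ over these values is nonzero on two attributes $A,B$ such that some left side of $A$ omits $B$. It is therefore obtained by an exchange from $t[B:=0]$ and $t[A:=0]$. By induction on the number of nonzero values, $D^*$ contains all total tuples over these values, and there are at least $N^\rho$ of them. □

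## 4 The Size of the Fully Chased Table

### 4.1 Related Work

The bound $O(n\delta^{|\mathcal F|})$ is given in Section 4.4 of [9], without a lower bound. The m-Chase [10] represents the result compactly. We know of no earlier determination of how many tuples it represents in the worst case.

Worst-case output sizes are well studied for conjunctive queries. They are given by fractional covers for joins [1]. They were studied under functional dependencies by Gottlob, Lee, Valiant and Valiant [8], and characterized through entropy by Gogacz and Toruńczyk [7]. In those works the dependencies hold and restrict the input. In our setting they are violated, and they generate the output recursively.

The extremal quantity in our answer is also of a known kind. The growth rate of the largest consistent relation over a bounded alphabet is the guessing number of Riis [13], which Gadouleau [6] extended to closure operators and related to matroids. Our contribution is to show that such a quantity governs inconsistent tables, and to identify the dependencies for which it must be taken.

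### 4.2 Hidden Dependencies

For a derived attribute $A$, link two tuples of $D$ when their boxes meet on a left side of $A$. We call the connected components the *$A$-clusters*. The set $S_t(A)$ consists exactly of the $A$-values occurring in the $A$-cluster of $t$. Indeed, $A$-values travel only along links, and linked boxes have equal $A$-sets.

Our plan is to replace each value by its cluster, which turns an inconsistent table into a consistent one. The latter satisfies more than $\mathcal F$. In the introductory example a town does not determine a shop, but a *Town*-cluster does. We now describe these additional dependencies.

For $X\subseteq P\subseteq U$, let $E(X,P)$ be the least set $E$ such that
$$Y\to B\in\mathcal F,\quad Y\subseteq X\cup E,\quad B\in P\quad\Longrightarrow\quad B\in E .$$
A box of schema $P$ must share its sets on these attributes with any box that meets it on $X$. Note that $E(X,P)$ contains only derived attributes, and that it need not contain $X$.

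Write $P\sim_XP'$ if $X\subseteq P\cap P'$ and $E(X,P)=E(X,P')$. Let $\mathcal P_A$ be the family of schemas reachable from $U$ by steps $\sim_X$, where $X$ ranges over the left sides of $A$.

**Definition 4.** For a derived attribute $A$, let
$$H(A)=\bigcap_{P,\,X}\Big(E(X,P)\cup\{B\in X: B\text{ is plain}\}\Big),$$
where $P$ ranges over $\mathcal P_A$ and $X$ over the left sides of $A$ contained in $P$. The *hidden dependencies* are the dependencies $A\to B$ with $B\in H(A)\setminus\{A\}$. We denote by $\widehat{\mathcal F}$ their union with $\mathcal F$.

Let $g(m)$ be the supremum of $|R|$ over the relations $R$ that satisfy $\widehat{\mathcal F}$ in the usual sense and have at most $m$ values in each derived attribute.

The set $\widehat{\mathcal F}$ is computable from $\mathcal F$. Every schema in $\mathcal P_A$ contains $A$, so $A\in H(A)$. Also $g(m)\ge m$, as is seen by taking $m$ tuples without common values.

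**Example 2.** Let $\mathcal F=\{L\to A,\ M\to A,\ L\to B,\ M\to C,\ C\to B\}$. Both $E(L,U)=AB$ and $E(M,U)=ABC$ contain $B$. So in a table without nulls, each $A$-cluster lies within one $B$-cluster.

With nulls this fails. For $P=LMAB$ we have $U\sim_LP$ and $E(M,P)=A$. Hence $H(A)=\{A\}$. □

### 4.3 The Tight Bound

**Lemma 3.** *If $|D|\le n$ and $\delta(D)\le\delta\le n$, then $|D^\vdash|\le2\,\delta^k\min\{n,\ g(\lceil n/\delta\rceil)\}$.*

*Proof.* See Appendix C. □

The main step is the converse. Every relation that satisfies $\widehat{\mathcal F}$ can be turned into an inconsistent table in which each of its derived values becomes a conflict. Each conflict is paid for only once, however many rows share it.

**Lemma 4.** *There is a constant $c\ge1$ with the following property. Let $R$ be a relation satisfying $\widehat{\mathcal F}$, with at most $m$ values in each derived attribute, and let $\lambda\ge1$ be an integer. Then there is a table $D$ such that*
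$$|D|\le c|R|+km(\lambda-1),\qquad \delta(D)\le\lambda+1,\qquad |D^\vdash|\ge\lambda^k|R|.$$

*Proof.* See Appendix D. □

**Theorem 2.** *For every fixed $U$ and $\mathcal F$, uniformly over $1\le\delta\le n$,*
$$\mathrm{size}(n,\delta)=\Theta\big(\delta^k\min\{n,\ g(\lceil n/\delta\rceil)\}\big).$$

*Proof.* The upper bound is Lemma 3. If $\delta=1$ or $n<2c$, then $n$ tuples without common values give the lower bound.

Otherwise let $m=\lceil n/\delta\rceil\le2n/\delta$ and $\lambda=\lceil\delta/(4k)\rceil$. Apply Lemma 4 to a relation with $\min\{\lfloor n/(2c)\rfloor,\ g(m)\}$ tuples. We have $c|R|\le n/2$, $km(\lambda-1)\le n/2$ and $\lambda+1\le\delta$. Moreover, $\lambda^k|R|$ has the required order. □

The same proofs give the theorem for tables without nulls, with $\mathcal P_A$ replaced by $\{U\}$ in Definition 4.

To read off exponents, we distinguish two cases.

- If the derived attributes do not form a superkey of $\widehat{\mathcal F}$, then $g(m)=\infty$ for all $m$. To see this, take tuples that agree on the closure of the derived attributes and differ everywhere else. We set $\sigma=\infty$.
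- Otherwise $m\le g(m)\le m^k$. The function $g$ is nondecreasing, and products of relations show that $g(mm')\ge g(m)g(m')$. Hence $\log g(m)/\log m$ converges to its supremum, which we denote by $\sigma$.

**Corollary 2.**
1. *For fixed $0\le\beta<1$, we have $\mathrm{size}(n,\lfloor n^\beta\rfloor)=n^{k\beta+\min\{1,\,\sigma(1-\beta)\}+o(1)}$. So $n\delta^k$ has the right exponent if and only if $\beta\le1-1/\sigma$.*
2. *If some derived attribute is by itself a key of $\widehat{\mathcal F}$, then $\mathrm{size}(n,\delta)=\Theta(n\delta^{k-1})$ for all $\delta\le n$. Otherwise $\mathrm{size}(n,\delta)=\Theta(n\delta^k)$ for $\delta\le n^{1/k}$.*
3. *The value $\mathrm{size}(n,n)$ is $\Theta(n^k)$ if $\sigma<\infty$, and $\Theta(n^{k+1})$ otherwise.*

*Proof.* Items 1 and 3 follow directly from Theorem 2. In the first case of item 2 we have $g(m)=m$.

In the second case, take for each derived $A$ a relation of $q$ tuples that agree on the $\widehat{\mathcal F}$-closure of $A$ and differ everywhere else. The product of these relations shows that $g(q^{k-1})\ge q^k$. Now let $q=\lfloor n^{1/k}\rfloor$. □

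**Example 3.** In each of the following cases $k=|\mathcal F|$, and $U$ consists of the attributes mentioned.

- In the introductory example, the hidden dependencies are $Town\to Shop$ and $Price\to Item$. So $g(m)=m^2$, which gives the announced bound.
- For $\{LM\to A,\ MN\to B,\ NL\to C\}$, each derived attribute determines its left side in $\widehat{\mathcal F}$. Thus $g(m)$ is the worst-case size of a triangle join, which is $\Theta(m^{3/2})$ [1]. The bound of [9] is tight up to $\delta\approx n^{1/3}$.
- For the five dependencies $A_{i-1}A_{i+1}\to A_i$, with indices modulo 5, there are no hidden dependencies. The guessing game on the pentagon gives $g(m)=\Theta(m^{5/2})$ [3, 13]. Hence $\mathrm{size}(n,\delta)=\Theta(\min\{n\delta^5,(n\delta)^{5/2}\})$, and the breaking point is $n^{3/5}$.

The last set has locks, and its graph $G$ is the pentagon. By Proposition 1 the exchange rule finds $O(n^{5/2})$ tuples, whereas $D^\vdash$ can have $\Theta(n^5)$. □

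## 5 Undecidability of the Exponent

By Corollary 2, the exponent can be computed from $\mathcal F$ when conflicts are small and when they are unrestricted. We now show that this fails in between.

### 5.1 Entropy Functions

The *entropy function* of finitely many finite random variables maps each subset of them to its joint entropy. A set function is *almost entropic* if it is a limit of entropy functions. These functions form a closed convex cone [15], and they are monotone and submodular. A matroid is almost entropic if its rank function is. We use two known results.

- **Yashfe [14].** It is undecidable whether a given integer-valued set function on a finite set is almost entropic.
- **Matúš [12].** An integer polymatroid is almost entropic if and only if its free expansion is. The free expansion is a matroid computable from the polymatroid.

Consequently, it is undecidable whether a matroid is almost entropic. We may assume that the matroid has no loops and has positive rank.

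The next proposition uses a standard construction of Chan and Yeung [2]. See [6, 7] for closely related statements.

**Proposition 2.** *If $\sigma<\infty$, then $\sigma$ is the maximum of $h(U)$ over the almost entropic functions $h$ on $U$ such that $h(XA)=h(X)$ for all $X\to A$ in $\widehat{\mathcal F}$, and $h(A)\le1$ for all derived $A$.*

*Proof.* See Appendix E. □

### 5.2 Encoding a Matroid

For $\delta=\sqrt n$, the bound $n\delta^{|\mathcal F|}$ can be tight only if $k=|\mathcal F|$, that is, if no attribute has two left sides. So we cannot simply list the dependencies of a matroid. We use hidden dependencies instead.

Let $M$ be a loopless matroid of rank $d\ge1$ on a set $V_0$. Add a set $V_1$ of $d$ coloops. This gives a matroid of rank $2d$ on $V=V_0\cup V_1$, with rank function $\mathrm{rk}$. List its bases as $(I_j)_{j\in\mathbb Z_q}$, repeating one if necessary so that $q\ge2$.

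The set $\mathcal F_M$ has the following attributes, each with exactly one left side. The labels are used in the proof.

| Attribute | Range of indices | Left side | Label |
|---|---|---|---|
| $A_{e,j}$ | $e\in V$, $j\in\mathbb Z_q$ | $\{W_{b,e,j-1}:b\in I_{j-1}\}$ | $\{e\}$ |
| $W_{b,e,j}$ | $j\in\mathbb Z_q$, $b\in I_j$, $e\in V$ | $\{A_{b,j}\}$ | $\{b\}$ |
| $C_T$ | $\emptyset\ne T\subseteq V$, $\mathrm{rk}(T)\le d$ | $X_T=\{W_{b,e,j}:e\in T\}$ | $T$ |

No two attributes occur in each other's left sides, so $\mathcal F_M$ has no lock. All attributes are derived, so $\sigma<\infty$.

**Lemma 5.** *For $\mathcal F_M$, we have $\sigma\ge2$ if and only if $M$ is almost entropic.*

*Proof.* See Appendix F. □

**Theorem 3.** *It is undecidable, given $U$ and $\mathcal F$, whether*
$$\mathrm{size}(n,\lfloor\sqrt n\rfloor)=n^{1+|\mathcal F|/2+o(1)}.$$
*This holds even if every attribute has exactly one left side and $\mathcal F$ has no lock, so that $D^\vdash$ is the output of the algorithm of [9].*

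*Proof.* For $\mathcal F_M$ we have $k=|\mathcal F_M|$. By Corollary 2(1), the equality holds if and only if $\sigma\ge2$. By Lemma 5, this is the case if and only if $M$ is almost entropic. □

## 6 Concluding Remarks

We have characterized when the chase of [9] is complete, and determined the worst-case size of the fully chased table for every fixed set of dependencies. As a function of $\log\delta/\log n$, the exponent consists of at most two linear pieces. Their common endpoint is determined by an entropy problem, and comparing it with $1/2$ is undecidable.

Three questions remain open.

1. When $\mathcal F$ has a lock, we know the worst-case size of the incomplete table $D^*$ as a function of $n$. As a function of both $n$ and $\delta$, we have only upper bounds.
2. Definition 4 may inspect exponentially many schemas. We do not know the complexity of recognizing a hidden dependency in the presence of nulls.
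3. Theorem 3 does not exclude an algorithm that approximates $\sigma$ to any given precision.

## A Proof of Lemma 1

(1) Number the boxes, and let $\mu(a)$ be the set of numbers of the boxes containing $a$. Then $\mu(u)\neq\emptyset$ exactly when $u$ is covered. Let $X\to A\in\mathcal F$. If some box covers $xa$, then every box covering $x$ meets it on $X$ and so contains $a$. Thus $\mu$ is a model, and every potentially true tuple is covered.

Moreover, all values $a$ with $D\vdash xa$ lie in the common $A$-set of the boxes covering $x$. This gives the bound on $\delta(D)$.

(2) Fix a model $\mu$. We show that, throughout the construction, $\mu(t)\subseteq\mu(a)$ for every value $a$ in $S_t$. This holds initially. Suppose that $S_t$ and $S_{t'}$ both cover a tuple $x$ over a left side of $A$, and let $a\in S_{t'}(A)$. Then $\emptyset\ne\mu(t')\subseteq\mu(x)\cap\mu(a)$. Hence $\mu(t)\subseteq\mu(x)\subseteq\mu(a)$, as required.

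It follows that every covered tuple is potentially true. The converse follows from (1).

Finally, if $|S_t(A)|\ge2$, then $S_t$ covers some $x$ over a left side of $A$. We have $D\vdash xa$ for all $a\in S_t(A)$, so $|S_t(A)|\le\delta(D)$. □

## B Proof of Lemma 2

Let $D'$ be the closure. For either rule, a closed family that covers the premises covers the conclusion. By Lemma 1, all tuples of $D'$ are therefore potentially true. It remains to show that every potentially true tuple is a sub-tuple of a tuple of $D'$. The passage from squares to products below is familiar from the intersection property of conditional independence [5].

Call two tuples of $D'$ *adjacent* if they have the same schema and differ in exactly one attribute, which is movable in them. For $t\in D'$ and $A\in sch(t)$, let
$$N_t(A)=\{a:t[A:=a]\in D'\}$$
if $A$ is movable in $t$, and $N_t(A)=\{t.A\}$ otherwise. This defines a box $N_t$ of schema $sch(t)$.

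Let $t,t'$ be adjacent and differ on $B$. Clearly $N_t(B)=N_{t'}(B)$. For any other movable $A$, the square rule gives $N_t(A)\subseteq N_{t'}(A)$, and symmetry gives equality. So $N_t$ is constant on the connected component of $t$. By changing one attribute at a time, we see that this component consists of all tuples over $sch(t)$ covered by $N_t$.

Call a component *final* if no exchange fills a null in any of its tuples. If an exchange extends $t$ to $ta$, then $N_t(B)\subseteq N_{ta}(B)$ for all $B$, again by the exchange rule. Since schemas cannot grow forever, every tuple of $D'$ is covered by the box of a final component.

The boxes of the final components form a closed family. Indeed, suppose that two of them meet on a left side $X$ of $A$. Their components contain tuples $t,t'$ that agree on $X$. If one of these is defined on $A$, then so is the other, by finality. In that case the exchange rule gives $N_t(A)=N_{t'}(A)$. Otherwise both sets are empty.

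By Lemma 1(1), these boxes cover every potentially true tuple. Such a tuple is therefore a sub-tuple of a tuple of $D'$. □

## C Proof of Lemma 3

Let $m=\lceil n/\delta\rceil$. Each tuple of $D^\vdash$ is a maximal tuple covered by some box $S_t$. In every box, a plain attribute has at most one value.

Call $t\in D$ *rich* if the schema of $S_t$ contains every derived attribute together with one of its left sides. If $t$ is not rich, then some derived attribute has at most one value in $S_t$. So the tuples that are not rich contribute at most
$$n\delta^{k-1}\le\delta^k\min\{n,g(m)\}$$
tuples to $D^\vdash$.

**The relation of clusters.** For a rich tuple $t$, define a total tuple $\bar t$ as follows. On a derived attribute $A$, its value is the $A$-cluster of $t$. On a plain attribute, its value is that of $t$ if there is one, and a symbol private to $t$ otherwise. Let $R$ be the set of these tuples. Then $|R|\le n$, and $\bar t$ determines $S_t$.

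We claim that $R$ satisfies $\widehat{\mathcal F}$. If $t\ne t'$ and $\bar t,\bar t'$ agree on a left side $X$ of $A$, then $S_t$ and $S_{t'}$ have equal nonempty sets on $X$. So $t$ and $t'$ lie in the same $A$-cluster. Thus $R$ satisfies $\mathcal F$.

For the hidden dependencies, consider any two boxes of $D$, of schemas $P$ and $P'$, that meet on a left side $X$ of $A$. We follow the inductive definition of $E(X,P)$. When $B$ enters through $Y\to B$, the boxes already meet on $Y$. They are therefore linked for $B$, and their $B$-sets are equal and nonempty. In particular $B\in E(X,P')$. By symmetry, $P\sim_XP'$.

The schema of the box of a rich tuple belongs to $\mathcal P_A$, because it contains all derived attributes and a left side of $A$. Hence all schemas along a path of $A$-links starting from a rich tuple belong to $\mathcal P_A$. By Definition 4, each link of the path preserves the $B$-cluster for derived $B\in H(A)$, and the $B$-value for plain $B\in H(A)$. This proves the claim.

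**Counting.** For an $A$-cluster $Q$, let $w(Q)\le\delta$ be its number of $A$-values. The $A$-clusters are disjoint, so their weights sum to at most $n$. The rich tuples contribute at most
$$\Sigma=\sum_{r\in R}\ \prod_{A\text{ derived}}w(r.A).$$

For each derived $A$, place disjoint half-open intervals of lengths $w(Q)/\delta$ in $[0,n/\delta)$, one for each $A$-cluster $Q$. Choose $\theta_A$ uniformly in $[0,1)$, independently for each $A$. Select the clusters whose interval meets $\theta_A+\mathbb Z$. Then $Q$ is selected with probability $w(Q)/\delta$, and at most $m$ clusters are selected per attribute.

Let $R'$ consist of the tuples of $R$ all of whose clusters are selected. We always have $|R'|\le\min\{n,g(m)\}$, and the expected size of $R'$ is $\Sigma/\delta^k$. Hence $\Sigma\le\delta^k\min\{n,g(m)\}$. Adding the two contributions completes the proof. □

## D Proof of Lemma 4

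We call the values occurring in $R$ *main values*. For each main value $a$ of a derived attribute, we create one tuple, its *hub*, and attach a conflict to it. Every tuple of $R$ containing $a$ is joined to this hub by a chain of bounded length. The chains must transmit the conflict without merging it with any other.

**Hubs.** Let $A$ be derived and let $a$ be a main $A$-value. The tuples of $R$ containing $a$ agree on $H(A)$. The hub of $a$ is the total tuple that has these common values on $H(A)$ and new values elsewhere. We call the latter *hub values*.

Choose a set $L(a)$ consisting of $a$ and $\lambda-1$ new values. If $v$ is the hub of $a$, put $v[A:=a']$ into $D$ for every $a'\in L(a)$.

**Walks.** For each derived $A$, fix a walk
$$U=P_0\sim_{X_1}P_1\sim_{X_2}\dots\sim_{X_\ell}P_\ell=U$$
through left sides of $A$, in which every pair $(P,X)$ of Definition 4 occurs as some $(P_j,X_j)$. Such a walk exists because the steps are reversible and $P\sim_XP$ whenever $X\subseteq P$. Traverse it three times, so that the steps are numbered $1,\dots,3\ell$. Put
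$$E_j=E(X_j,P_j),\qquad G_j=X_j\cup E_j,\qquad J=\bigcap_jG_j,\qquad Z=J\setminus H(A).$$
We have $G_j\subseteq P_{j-1}\cap P_j$ and $H(A)\subseteq J$. The choice of the walk also gives the following facts.

- If $B\notin J$, then each traversal has a step $j$ with $B\notin G_j$.
- If $B\in Z$, then $B$ is derived, and each traversal has a step $j$ with $B\notin E_j$.

**Chains.** Let $r\in R$, let $A$ be derived, and let $v$ be the hub of $r.A$. Define tuples $u_0,\dots,u_{3\ell}$, with $u_j$ over $P_j$, as follows.

- For $B\in H(A)$, let $u_j.B=r.B$ for all $j$.
- For $B\in Z$, let $u_j.B=r.B$ if $j\le2\ell$, and $u_j.B=v.B$ otherwise.
- For $B\notin J$, cut the sequence of indices between $j-1$ and $j$ whenever $B\notin G_j$. Use the value $r.B$ on the first piece and $v.B$ on the last piece. On each other piece where $B$ is defined, use one new value.

Then $u_0=r$ and $u_{3\ell}=v$. Each first piece ends before $\ell$, and each last piece starts after $2\ell$.

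Put all tuples $u_j$ into $D$. Add also the *variants* of the total tuple $u_{2\ell}$, obtained by replacing any of its values on $Z$ by those of $v$. This completes the table. Each chain has bounded size and includes its hub, so $|D|\le c|R|+km(\lambda-1)$ for a constant $c$.

**The conflicts are transmitted.** Two variants that differ in a single attribute $B\in Z$ agree on a left side of $B$. Their boxes thus have the same $B$-set, and so they meet on all of $U$. Hence all variants have the same $A$-set.

For $j\neq2\ell+1$, the tuples $u_{j-1}$ and $u_j$ agree on $X_j$. For $j=2\ell+1$, the tuple $u_j$ agrees on $X_j$ with the variant in which all of $Z$ has been replaced. Finally, $v$ agrees with each $v[A:=a']$ outside $A$. Therefore $S_r(A)\supseteq L(r.A)$.

This holds for every derived $A$. So each $r\in R$ yields $\lambda^k$ potentially true total tuples. Since the sets $L(a)$ are disjoint, different tuples $r$ yield different tuples. Thus $|D^\vdash|\ge\lambda^k|R|$.

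**The conflicts stay small.** We exhibit a closed family, ignoring the new values of the sets $L(a)$ for the moment.

In a chain, for $B\in Z$, let $N_B$ be the maximal interval of indices that contains $2\ell$ and all of whose steps $j$ have $B\in E_j$. This interval lies strictly between $\ell$ and $3\ell$. Let $T_j$ be the box containing just the values of $u_j$, except that
$$T_j(B)=\{r.B,\ v.B\}\qquad\text{for }B\in Z\text{ and }j\in N_B.$$
These boxes cover the chain, variants included. The boxes $T_0$ and $T_{3\ell}$ contain just the values of $r$ and of $v$, respectively. We use the following property.

> $(*)$ If $Y\to B\in\mathcal F$ and $Y\subseteq G_j$, then $T_{j-1}(B)=T_j(B)$.

Indeed, if $B\notin P_{j-1}\cup P_j$, both sets are empty. Otherwise $B\in E_j$, because $E_j=E(X_j,P_{j-1})=E(X_j,P_j)$. The equality is then clear for $B\in H(A)$ and for $B\notin J$. For $B\in Z$, the indices $j-1$ and $j$ are either both in $N_B$, or both outside it and on the same side.

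Now let $Y\to B\in\mathcal F$, and suppose that two boxes $T_j$ and $T'_{j'}$ meet on $Y$. Let their chains start at $r$ and $r'$. We show that their $B$-sets are equal.

*Case 1: the boxes belong to the same chain.* For each attribute of $Y\setminus J$, the two indices lie in the same piece. Hence $Y\subseteq G_i$ for all steps $i$ between them, and $(*)$ applies.

*Case 2: the chains differ, and the boxes share a main value on every attribute of $Y$.* The only main values in a chain are those of its starting tuple. So $r$ and $r'$ agree on $Y$, and hence on $B$. Outside $J$, main values occur only in first pieces. Thus $Y\subseteq G_i$ for all $i\le j$, and $(*)$ gives $T_j(B)=\{r.B\}$. In the same way, $T'_{j'}(B)=\{r'.B\}$.

*Case 3: the chains differ, and on some attribute of $Y$ the boxes share no main value.* The value shared on that attribute is then a hub value. So the chains have the same hub $v$ and use the same walk. Hub values occur only at indices greater than $\ell$, so $j,j'>\ell$.

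At such indices no attribute outside $J$ has a main value. The values shared on $Y\setminus J$ are therefore hub values, and both indices lie in the corresponding last pieces. Thus $Y\subseteq G_i$ for all $i>j$ and for all $i>j'$. By $(*)$, both $B$-sets equal $\{v.B\}$.

The family is therefore closed. Now replace, in all its sets, each main value $a$ of a derived attribute by the whole of $L(a)$. This changes neither which sets intersect nor which sets are equal. The resulting family is closed, covers $D$, and has sets of at most $\lambda+1$ elements. By Lemma 1(1), $\delta(D)\le\lambda+1$. □

## E Proof of Proposition 2

Call *feasible* the functions described in the statement. Since the derived attributes form a superkey of $\widehat{\mathcal F}$, feasible functions satisfy $h(U)\le k$. They form a compact set, so the maximum exists.

For $m\geq 2$, take the uniform distribution on a relation attaining $g(m)$, and divide its entropy function by $\log m$. The result is feasible and has $h(U)=\log g(m)/\log m$. So the maximum is at least $\sigma$.

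Conversely, let $h$ be feasible and let $\varepsilon>0$. Choose a distribution with rational probabilities whose entropy function $h'$ is within $\varepsilon$ of $h$. Let $N$ be a large multiple of the denominators. Let $R$ be the set of sequences of $N$ outcomes in which each outcome has exactly its expected frequency. We view a sequence as a tuple whose $A$-value is the sequence of its $A$-components.

The projection $\pi_Y(R)$ consists of the sequences having the marginal frequencies on $Y$. By Stirling's formula, it has $2^{Nh'(Y)+o(N)}$ elements. Permutations of the $N$ positions act transitively on $R$. So for $X\to A$ in $\widehat{\mathcal F}$, each $X$-value occurs with exactly $|\pi_{XA}(R)|/|\pi_X(R)|\le2^{3\varepsilon N}$ values of $A$.

Number these $A$-values separately for each dependency and each $X$-value. Every tuple then receives a list of $|\widehat{\mathcal F}|$ numbers. The tuples having the most frequent list satisfy $\widehat{\mathcal F}$ exactly. There are at least $2^{N(h(U)-2\varepsilon-3\varepsilon|\widehat{\mathcal F}|)}$ of them, and they use at most $2^{N(1+2\varepsilon)}$ values in each derived attribute.

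Since $g(m)\le m^\sigma$ for all $m$, letting $\varepsilon$ tend to 0 gives $h(U)\le\sigma$. □

## F Proof of Lemma 5

**The hidden dependencies.** Each attribute $B$ has a single left side $X$, and there are no plain attributes. So $H(B)=E(X,U)$. We need two facts.

- (i) $H(C_T)$ contains $A_{e,j}$ for all $e\in T$ and all $j$.
- (ii) If $B$ has label $T$, then the label of every attribute of $H(B)$ is contained in $T$.

Fact (i) holds because the left side of $A_{e,j}$ is contained in $X_T$.

For (ii), let $Q_T$ be the set of attributes whose label is contained in $T$. The left side of $B$ lies in $X_T\cup Q_T$. So it suffices to show that every attribute whose left side lies in $X_T\cup Q_T$ belongs to $Q_T$. This is clear for the attributes $W_{b,e,j}$.

For any other such attribute, let $e$ be an element of its label. For some $j$, its left side contains $W_{b,e,j}$ for all $b\in I_j$. Since $\mathrm{rk}(T)\le d<2d$, some $b\in I_j$ lies outside $T$. The corresponding attribute $W_{b,e,j}$ is not in $Q_T$, so it is in $X_T$. Hence $e\in T$, which proves (ii).

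**If $M$ is almost entropic, then $\sigma\ge2$.** Adding independent bits shows that $\mathrm{rk}$ is almost entropic. For a set $Y$ of attributes, let $h(Y)$ be the rank of the union of their labels, divided by $d$. This function is almost entropic, since it is obtained by grouping variables and scaling.

It satisfies $\mathcal F_M$, because the labels of each left side span the label of the corresponding right side. It satisfies the hidden dependencies by (ii). Each attribute has value at most 1, and $h(U)=2$. Proposition 2 gives $\sigma\ge2$.

**If $\sigma\ge2$, then $M$ is almost entropic.** Take $h$ as in Proposition 2, with $h(U)\ge2$. Define an almost entropic function on $V$ by
$$f(T)=d\cdot h(\{A_{e,j}:e\in T,\ j\in\mathbb Z_q\}).$$
By (i) and $h(C_T)\le1$, we have
$$f(T)\le d\quad\text{whenever }\mathrm{rk}(T)\le d.\tag{1}$$
The attributes $A_{b,j}$ with $b\in I_j$ determine all attributes $A_{e,j+1}$. Going around $\mathbb Z_q$, they determine all of $U$. Hence
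$$f(I)=f(V)\ge2d\quad\text{for every basis }I.\tag{2}$$
We use the following consequence of submodularity: if $T,T'$ are disjoint and $f(T\cup T')=f(T)+f(T')$, then the same equality holds for all subsets of $T$ and $T'$.

Split a basis $I$ into two halves of size $d$. By (1) and (2), each half has value $d$, and $f(I)=f(V)=2d$. So $f$ is additive across the split.

For $e\in T\subseteq I$ with $|T|\le d$, some such split separates $e$ from $T\setminus\{e\}$. By induction, $f(T)=\sum_{e\in T}f(e)$ for these sets $T$. All halves have the same value $d$, so exchanging elements between halves shows that $f(e)=1$ for every $e\in I$. Then, for every $T\subseteq I$, we have $f(T)\le|T|$ and $2d\le f(T)+|I\setminus T|$. Thus $f(T)=|T|$ for all independent sets $T$. By monotonicity, $f\ge\mathrm{rk}$.

Finally, $V_0$ and $V_1$ both have rank $d$. By (1) and (2), $f$ is additive across these two sets. Given $T\subseteq V_0$, choose $T'\subseteq V_1$ of size $d-\mathrm{rk}(T)$. Then $T\cup T'$ has rank $d$, so (1) gives
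$$f(T)+|T'|=f(T\cup T')\le d.$$
Hence $f(T)\le\mathrm{rk}(T)$. The restriction of $f$ to $V_0$ is therefore the rank function of $M$, and $M$ is almost entropic. □
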